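\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\roam}{\texttt{ROAM}}
\newcommand{\track}{\textsc{Track}}

\title{\bfseries One Good Source at a Time: Near-Optimal Regret for Bandits with Non-Stationary Noise Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a $K$-armed bandit in which the learner also chooses which of $M$ data sources reports each reward. \citet{anand} showed how to compete with the least noisy source when the source variances are unknown and fixed. They left open the cases of time-varying source quality and of contexts. We let the variances follow any schedule that is fixed in advance and never revealed. Suppose that some sequence of sources has at most $S$ constant segments and total variance at most $\Lambda$. Our algorithm, \roam, knows neither $S$ nor $\Lambda$, and over $T$ rounds it has regret
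\[
\tilde O\big(\sqrt{K\min\{V_K,T\}}\big),\qquad
V_K=K+M+\Lambda+\sqrt{MS(\Lambda+S)}+(KM^2S^2)^{1/3}.
\]
This rate is minimax optimal up to logarithmic factors for every fixed $K$, and for all $K$ once $\Lambda\ge\sqrt{KT}$. For all remaining parameter values it is optimal among algorithms that keep the guarantee available by ignoring the sources. In particular, with two arms and a noiseless source that keeps moving, the minimax regret is $\tilde\Theta(\min\{\sqrt M+M^{1/4}\sqrt S,\sqrt T\})$. Every learner can be forced to collect total variance $\Omega(MS)$ in this case, so a bound in terms of collected variance gives only $\sqrt{MS}$. The improvement comes from weighting each sample by the time since a large residual was last flagged. The method also gives gap-dependent bounds and extends to linear contextual bandits.
\end{abstract}

\section{Introduction}
In many bandit problems the learner decides both what to try and whom to ask about the outcome. A recommendation can be scored by different reviewers, and a treatment can be measured by different laboratories. The source does not change the expected reward, but it determines how quickly the learner finds the best arm. \citet{anand} formalized this problem for sources with fixed unknown variances. Their algorithm \texttt{SOAR} has a regret bound whose leading term is governed by the smallest variance.

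Source quality is rarely fixed. Reviewers tire, instruments drift, and faulty sensors are replaced. \citet{anand} pose such non-stationarity as an open problem, together with the extension to contextual bandits. We determine the regret rate for the first problem and carry the upper bound over to linear contextual bandits.

\paragraph{Related Work.}
Variance-adaptive bandit algorithms include UCB-V \citep{audibert}. For a single stream with unknown time-varying variances, regret can be bounded in terms of the total variance of the observed rewards \citep{zhao23,jia}. \citet{zhao26} go below total-variance bounds for simple regret, again with a single stream. \citet{lee} choose among several judges with fixed unknown variances in an estimation problem. In adversarial bandits one can compete with a switching sequence of arms \citep{auer}, also with small-loss guarantees \citep{lykouris}. Applied to sources, such results control the variance that the learner collects. Table~\ref{tab} compares the closest settings. We know of no earlier regret bounds for choosing among sources whose variances change.

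\begin{table}[h]
\centering\small
\caption{The closest settings in the literature.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Algorithm & Sources & Unknown variances & Benchmark\\
\midrule
UCB-V \citep{audibert} & one & fixed & variances of the arms\\
SAVE \citep{zhao23} & one & time-varying & total collected variance\\
\texttt{SOAR} \citep{anand} & $M$ & fixed & best single source\\
\roam\ (this paper) & $M$ & time-varying & best sequence of sources\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Baselines.}
The first baseline is to prune sources as \texttt{SOAR} does. This can permanently discard the source that later becomes the only good one. The second is to run a switching bandit algorithm over the sources, with squared residuals as losses, and pass the samples to a variance-adaptive algorithm. Any learner can be made to collect variance of order $M$ per switch, so a total-variance analysis of this approach cannot give less than $\sqrt{KMS}$ (Remark~\ref{rem:base}).

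\paragraph{Unresolved Questions.}
\begin{itemize}[itemsep=0pt]
\item[(Q1)] When can a learner match an oracle that is told which source to use at each time?
\item[(Q2)] When it cannot, what does each change of the good source cost?
\end{itemize}

\paragraph{Overview.}
We propose \roam\ (Run-length-weighted Online Adaptive Monitoring). After each sample it raises a random alarm, with probability equal to the squared residual. It stays with a source while alarms are rare, and it weights each sample by the time since the last alarm. The total weight is a valid measure of precision under every variance schedule. The learner can therefore miss the good source in most segments and still profit from the few in which it finds it.

\paragraph{Problem Statement (Informal).}
The arms have fixed unknown means. Every source gives unbiased bounded reports, with a variance that may change in every round. The learner sees one report per round and wants small regret whenever some sequence of sources has few switches and small total variance.

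\paragraph{Our contributions.}
\begin{enumerate}[leftmargin=15pt,itemsep=0pt]
\item \textbf{Estimation.} We give weights that play the role of inverse variances and need no assumption on how the variances change (Section~\ref{sec:warm}).
\item \textbf{Algorithm and upper bounds.} \roam\ needs only $K$, $M$ and $T$. We prove worst-case and gap-dependent regret bounds for it (Theorems~\ref{thm:up} and~\ref{thm:gap}).
\item \textbf{Lower bounds.} Theorem~\ref{thm:low} matches the worst-case bound. Remark~\ref{rem:imp} gives the resulting answers to (Q1) and (Q2).
\item \textbf{Contexts.} The same subroutine handles linear contextual bandits with non-stationary sources (Theorem~\ref{thm:lin}).
\end{enumerate}

\section{Problem Setting}
\textbf{Useful Notation.} We write $[n]=\{1,\dots,n\}$ and $\iota=\lceil10\log T\rceil$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\tilde O$ hides powers of $\iota$.

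There are $K$ arms, $M$ sources and $T\ge K\ge2$ rounds. An \emph{environment} specifies a law $\nu_{t,i,j}$ for each round $t$, arm $i$ and source $j$. In round $t$ the learner chooses $(i_t,j_t)$ and observes only a fresh draw $X_t\sim\nu_{t,i_t,j_t}$.

\begin{assumption}\label{ass}
The laws are fixed before the interaction. Each $\nu_{t,i,j}$ is supported on $[0,1]$ and has mean $\mu_i$.
\end{assumption}

Let $\Delta_i=\max_k\mu_k-\mu_i$. The regret is $\Reg=\E\sum_{t=1}^T\Delta_{i_t}$. After an affine rescaling, the model of \citet{anand} is the special case in which the noise law depends on $j$ alone.

\paragraph{Measuring Source Quality.}
Put $\sigma_{t,j}^2=\max_i\operatorname{Var}(\nu_{t,i,j})$. A \emph{path} is a sequence of sources $j_1^*,\dots,j_T^*$. Its \emph{segments} are the maximal intervals on which it is constant, and its \emph{variance} is $\sum_t\sigma^2_{t,j_t^*}$. For $S\in[T]$ and $\Lambda\ge0$, let $\cE(S,\Lambda)$ be the set of environments that have a path with at most $S$ segments and variance at most $\Lambda$. Define
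\begin{equation}\label{eq:V}
V_k=k+M+\Lambda+\sqrt{MS(\Lambda+S)}+(kM^2S^2)^{1/3},
\qquad
\bar\Lambda=\sum_{t=1}^T\max_j\sigma_{t,j}^2\le T.
\end{equation}

A variance-adaptive learner that picks its sources blindly can guarantee regret $\tilde O(\sqrt{K(K+\bar\Lambda)})$. For $g\ge1$, we call an algorithm \emph{$g$-safe} if $\Reg\le g\sqrt{K(K+\bar\Lambda)}$ in every environment.

\section{Warm-Up: Run-Length Weights and Concentration}\label{sec:warm}
Consider a sequence of samples $X_1,X_2,\dots$ from arms $i_1,i_2,\dots$ and arbitrary sources. Before each sample the learner has a prediction $p_s\in[0,1]$. Write $\xi_s=X_s-\mu_{i_s}$.

\paragraph{Alarms and Weights.}
After seeing $X_s$, draw $Y_s\sim\Ber((X_s-p_s)^2)$. We call the event $Y_s=1$ an \emph{alarm}. Given the past, the arm and the source,
\begin{equation}\label{eq:alarm}
\E Y_s=\E\xi_s^2+(p_s-\mu_{i_s})^2.
\end{equation}
For an integer cap $H\ge1$, define
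\begin{equation}\label{eq:w}
w_1=1,\qquad
w_{s+1}=\begin{cases}1&\text{if }Y_s=1,\\ \min\{w_s+1,H\}&\text{if }Y_s=0.\end{cases}
\end{equation}
Using a waiting time to estimate a reciprocal probability is the idea of inverse sampling \citep{haldane}. The two properties we need hold for every sequence of alarms.

\begin{lemma}[Run-Length Weights]\label{lem:w}
\textup{(a)} For every $N$, $\sum_{s\le N}w_s^2Y_s\le2\sum_{s\le N}w_s$.
\textup{(b)} Any $L$ consecutive samples containing at most $a$ alarms have total weight at least $L^2/\big(2(a+1+L/H)\big)$.
\end{lemma}

\paragraph{Confidence Bounds.}
Alarms can replace variances in a Bernstein bound. The next lemma is a variant of the empirical Bernstein inequalities with predictable weights of \citet{waudby}.

\begin{lemma}[Concentration from Alarms]\label{lem:conc}
Let $a_s\in[-\frac14,\frac14]$ be determined before $X_s$ is drawn. Each of the following holds with probability at least $1-e^{-\iota}$, simultaneously for all $N$:
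\[
\sum_{s\le N}a_s\xi_s\le2\sum_{s\le N}a_s^2Y_s+\iota,
\qquad
\sum_{s\le N}a_s^2\xi_s^2\le3\sum_{s\le N}a_s^2Y_s+\iota.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:warm}. For a single arm, they show that the weighted mean has error $O(1/H)$ once the total weight reaches $\iota H^2$. The task of source selection is thus to accumulate weight quickly.

\section{Main Algorithm: Run-length-weighted Online Adaptive Monitoring (\roam)}
\roam\ has two components. The subroutine \track\ chooses sources, and an outer loop chooses arms.

\subsection{Choosing Sources: \track}
\track\ (Algorithm~\ref{alg:track}) serves a stream of \emph{requests}. Each request consists of an arm and a prediction and takes one round. The subroutine stops when the total weight reaches $\kappa H^2$, so the total weight never exceeds $2\kappa H^2$.

The requests are grouped into blocks. The current source gains one credit for a block without alarms and loses one otherwise. When its credit is exhausted, a uniformly random source replaces it. This rule descends from the win-stay, lose-shift rule of \citet{robbins} and from random-walk searches for a biased coin \citep{chandra}. The right block length is unknown, so successive stages halve it.

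\begin{algorithm}[h]
\caption{\track$(H,\kappa)$, where $H$ is a power of two and $\kappa\ge\iota$ is an integer}\label{alg:track}
\begin{algorithmic}[1]
\FOR{stages $h=H,H/2,\dots,1$}
\STATE $\mathrm{credit}\gets0$
\FOR{blocks $b=1,\dots,16\kappa H^2/h^2$}
\STATE If $\mathrm{credit}=0$, draw $j$ uniformly from $[M]$ and set $\mathrm{credit}\gets1$.
\STATE Serve the next $h$ requests with source $j$, recording alarms and the weights \eqref{eq:w}. \textbf{Stop} as soon as the total weight of the call is at least $\kappa H^2$.
\STATE Decrease the credit by $1$ if the block contained an alarm. Otherwise increase it by $1$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every weight is at least $1$, so \track\ stops in its last stage at the latest, unless the stream ends first. Call a stream \emph{non-reactive} if its rounds are determined when the call starts, and its requests are either determined at that time or drawn independently of each other and of everything the call does.

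\begin{theorem}[Stopping Time of \track]\label{thm:track}
Fix a path. Run \track\ on a non-reactive stream with $|p_s-\mu_{i_s}|\le2/H$ for all $s$. With probability at least $1-3Te^{-\iota}$, the following holds for every $N$ such that $N$ requests are served. Let $S'$ and $\Lambda'$ be the number of segments and the variance of the path restricted to the first $N$ requests, and let $\bar\Lambda'$ be their contribution to $\bar\Lambda$. With $y=N/H$ and $Z=\Lambda'+S'+y$,
\begin{equation}\label{eq:track}
y^2\le C\kappa\min\big\{Z+M\iota+\sqrt{MS'Z},\ \ \bar\Lambda'+y\big\}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:track}.

\subsection{Choosing Arms: \roam}
The outer loop (Algorithm~\ref{alg:roam}) eliminates arms in phases, following \citet{evendar}. Level $H$ estimates every active mean to accuracy $1/H$. A source may be noisy on only a few arms, so each call of \track\ settles only half of the pending arms.

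\begin{algorithm}[h]
\caption{\roam\ (run until round $T$)}\label{alg:roam}
\begin{algorithmic}[1]
\STATE $A\gets[K]$, and $\hat\mu_i\gets1/2$ for all $i$.
\FOR{levels $H=2,4,8,\dots$}
\STATE $\mathcal U\gets A$
\WHILE{$\mathcal U\ne\emptyset$}
\STATE Run \track$(H,1024|\mathcal U|\iota)$, drawing each $i_s$ uniformly from $\mathcal U$ and setting $p_s=\hat\mu_{i_s}$.
\STATE From this call compute $W_i=\sum_{s:i_s=i}w_s$ and $Q_i=\sum_{s:i_s=i}w_s^2Y_s$ for $i\in\mathcal U$.
\STATE Remove from $\mathcal U$ the $\lceil|\mathcal U|/2\rceil$ arms with the smallest $Q_i$. For each of them with $W_i>0$, set $\hat\mu_i\gets W_i^{-1}\sum_{s:i_s=i}w_sX_s$.
\ENDWHILE
\STATE $A\gets\{i\in A:\hat\mu_i\ge\max_{k\in A}\hat\mu_k-2/H\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis of \roam}

\begin{theorem}[Main Result: Regret of \roam]\label{thm:up}
For all $S$ and $\Lambda$, and every environment in $\cE(S,\Lambda)$, \roam\ satisfies
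\[
\Reg\le C\iota^2\sqrt{K\min\{V_K,\ K+\bar\Lambda\}}.
\]
In particular, \roam\ is $C\iota^2$-safe and has regret $\tilde O(\sqrt{K\min\{V_K,T\}})$.
\end{theorem}

\begin{proof}[Proof Sketch]
Each round at level $H$ costs $O(1/H)$, so a call of \track\ costs $O(y)$. Consider a stage of $n$ blocks that ends without reaching the target weight. Most of its blocks contain alarms, so most blocks start with a new source. About $n/M$ of these draws land on the good path. A typical such draw keeps the source for about $n/S$ blocks, which contain about $Z/S$ alarms. By Lemma~\ref{lem:w}(b), these draws together earn weight of order
\[
\frac nM\cdot\frac{(nh/S)^2}{Z/S}=nh^2\cdot\frac{n^2}{MSZ}.
\]
The target weight is $nh^2/16$, so $n=O(\sqrt{MSZ})$. This argument needs $n\gtrsim Z+M\iota$, which accounts for the other terms in \eqref{eq:track}. Solving for $y$ and summing over calls gives the bound. The full proof is in Appendices~\ref{app:track} and~\ref{app:up}.
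\end{proof}

\begin{theorem}[Matching Lower Bound]\label{thm:low}
Let $M\ge3$ and $\Psi=\sqrt{K\min\{V_K,T\}}$. Fix any algorithm, which may know $S$ and $\Lambda$, and let $R$ be the supremum of its regret over $\cE(S,\Lambda)$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\Lambda\ge\Psi$, and in particular if $\Lambda\ge\sqrt{KT}$, then $R\ge c\Psi$.
\item If the algorithm is $g$-safe, then $R\ge c\Psi/g^2$ for all $S$ and $\Lambda$.
\item If $K=2$, then $R\ge c\Psi$ for all $S$ and $\Lambda$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:low}. Adding arms that always pay $0$ extends (c) to every fixed $K$, with a constant depending on $K$.

\begin{remark}[Implications of Theorems~\ref{thm:up} and~\ref{thm:low}]\label{rem:imp}\leavevmode
\begin{enumerate}[leftmargin=15pt,itemsep=0pt]
\item \textbf{Matching the oracle.} A learner that is told the path can guarantee regret $\tilde O(\sqrt{K(K+\Lambda)})$. By \eqref{eq:V}, $V_K=O(K+\Lambda)$ if and only if $MS=O(K+\Lambda)$. This answers (Q1).
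\item \textbf{The cost of a switch.} For fixed $K$ the last term of $V_K$ is dominated, because $(MS)^{2/3}\le\max\{M,S\sqrt M\}$. The minimax regret is then
\[
\tilde\Theta\Big(\min\big\{\sqrt T,\ \sqrt\Lambda+\sqrt M+(MS\Lambda)^{1/4}+M^{1/4}\sqrt S\big\}\Big).
\]
When $\Lambda=0$, finding the good source for the first time costs as much as $M$ noisy rounds, and each later switch costs as much as $\sqrt M$. This answers (Q2).
\end{enumerate}
\end{remark}

\begin{remark}[Comparison to Baselines]\label{rem:base}
Take means near $1/2$ and $S$ intervals of length $\lfloor M/2\rfloor$. In each interval let one uniformly random source be noiseless and the others Bernoulli. Any learner misses the noiseless source in a given interval with probability at least $1/2$. It therefore collects expected variance $\Omega(MS)$, although $\Lambda=0$. For large $S$, Theorem~\ref{thm:up} improves on the resulting bound $\sqrt{KMS}$ by the factor $M^{1/4}$, up to logarithms.
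\end{remark}

The same algorithm has a gap-dependent guarantee.

\begin{theorem}[Gap-Dependent Regret of \roam]\label{thm:gap}
Suppose that the optimal arm is unique. Suppose also that some path has $\sigma_{t,j^*_t}\le\sigma$ for all $t$, and that its switches are at least $\ell\in[1,\infty]$ rounds apart. With $u_i=\sigma^2+1/\ell+\Delta_i$,
\[
\Reg\le C\iota^2\bigg(\sqrt{KM}+\sum_{i:\Delta_i>0}\frac{u_i+\sqrt{Mu_i/\ell}}{\Delta_i}\bigg).
\]
\end{theorem}
The proof is in Appendix~\ref{app:up}. For stationary sources, take $\ell=\infty$ to get $\tilde O(\sum_i\sigma^2/\Delta_i+K+\sqrt{KM})$. Up to logarithms this has the leading term of \texttt{SOAR}, whose bound also involves tuning parameters and an additive term $KM$.

\section{Extension to Linear Contextual Bandits}
Now round $t$ offers a finite set $\mathcal A_t$ in the unit ball of $\mathbb R^d$. Through any source, action $x$ gives a reward in $[0,1]$ with mean $\langle\theta,x\rangle$, where $\|\theta\|\le1$. The sets and the reward laws are arbitrary but fixed in advance. We let $\sigma_{t,j}^2$ be the largest variance over $x\in\mathcal A_t$, and measure regret against the best action of each round.

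The algorithm \texttt{Lin-ROAM} combines \track\ with rarely updated optimism \citep{abbasi} and with the grouping of rounds by uncertainty used by \citet{zhao23}. Let $\beta=48\sqrt{d\iota^3}$. At the start of each epoch it computes, from all earlier rounds,
\[
\Sigma=\tfrac{\beta^2}4I+\sum_tw_tx_tx_t^\top,\qquad\hat\theta=\Sigma^{-1}\sum_tw_tX_tx_t.
\]
It then opens a fresh call \track$(H,\beta^2)$ for every power of two $H\in[1,2T)$. In each round it plays
\[
x_t\in\arg\max_{x\in\mathcal A_t}\big(\langle\hat\theta,x\rangle+\beta\|x\|_{\Sigma^{-1}}\big),
\]
with ties broken by a fixed rule, and sets $\omega_t=\beta\|x_t\|_{\Sigma^{-1}}\le2$. If $\omega_t\le1/T$, it uses any source and sets $w_t=0$. Otherwise it passes the round to the call with $1/H<\omega_t\le2/H$, with prediction $\langle\hat\theta,x_t\rangle$ clipped to $[0,1]$. That call supplies the source and the weight $w_t$. The epoch ends as soon as one of its calls stops.

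\begin{theorem}[Regret of \texttt{Lin-ROAM}]\label{thm:lin}
If some path has at most $S$ segments and variance at most $\Lambda$, then \texttt{Lin-ROAM} has regret $\tilde O\big(d\sqrt{\min\{V_{d^2}+dM,\ T\}}\big)$. In particular,
\[
\Reg=\tilde O\Big(d\sqrt\Lambda+d\big(MS(\Lambda+S)\big)^{1/4}+(d^4MS)^{1/3}+d^{3/2}\sqrt M+d^2\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lin}. The first term equals the leading term that \citet{zhao23} obtain for a single source of total variance $\Lambda$. For fixed $d\ge2$, Theorem~\ref{thm:low}(c) shows that the dependence on $M$, $S$, $\Lambda$ and $T$ is optimal up to logarithms.

\section{Discussion}
A learner can exploit a good source even when that source moves before all $M$ sources can be tried once. The reason is that the weight earned by a quiet run grows quadratically with its length, up to the cap $H$.

\paragraph{Future Scope.}
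Our results have the following limits.
\begin{itemize}[leftmargin=15pt,itemsep=0pt]
\item The variance schedule may not react to the learner.
\item The lower bounds use noise whose shape depends on the arm. They do not exclude faster rates when all arms share exactly the same additive noise law.
\item For large $K$ and $\Lambda<\Psi$, a learner that knows $\Lambda$ and gives up safety might do better than $\Psi$.
\item We have not optimized the logarithmic factors, or the powers of $d$ in Theorem~\ref{thm:lin}.
\end{itemize}
General function classes and reinforcement learning remain open.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Anand et~al.(2026)]{anand} A.~B.~H. Anand, H.~Luo, and A.~Saha. One good source is all you need: Near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.
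\bibitem[Audibert et~al.(2009)]{audibert} J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 2009.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Chandrasekaran and Karp(2014)]{chandra} K.~Chandrasekaran and R.~Karp. Finding a most biased coin with fewest flips. \emph{COLT}, 2014.
\bibitem[Even-Dar et~al.(2006)]{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem[Haldane(1945)]{haldane} J.~B.~S. Haldane. On a method of estimating frequencies. \emph{Biometrika}, 1945.
\bibitem[Honda and Takemura(2010)]{honda} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
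\bibitem[Jia et~al.(2024)]{jia} Z.~Jia, J.~Qian, A.~Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? arXiv:2410.12713, 2024.
\bibitem[Lattimore(2015)]{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem[Lee et~al.(2026)]{lee} J.~Lee, S.~Kim, Y.~Jedra, A.~Prouti\`ere, and S.-Y. Yun. Instance-optimal estimation with multiple LLM judges on a budget. arXiv:2605.23362, 2026.
\bibitem[Lykouris et~al.(2018)]{lykouris} T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Small-loss bounds for online learning with partial information. \emph{COLT}, 2018.
\bibitem[Robbins(1952)]{robbins} H.~Robbins. Some aspects of the sequential design of experiments. \emph{Bulletin of the AMS}, 1952.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{JRSS B}, 2024.
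\bibitem[Zhao et~al.(2023)]{zhao23} H.~Zhao, J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. \emph{COLT}, 2023.
\bibitem[Zhao et~al.(2026)]{zhao26} H.~Zhao, T.~Jin, W.~Wang, V.~Y.~F. Tan, P.~Xu, and Q.~Gu. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.
\end{thebibliography}

\newpage
\appendix
\section*{\centering Supplementary Material}

\section{Proofs of the Warm-Up Lemmas}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
(a) Cut the sequence into runs, ending a run after each alarm. An alarm of weight $w$ ends a run whose weights include $1,2,\dots,w$. These sum to at least $w^2/2$, and the runs are disjoint.

(b) Cutting in the same way divides the $L$ samples into at most $a+1$ runs. The $k$-th sample of a run has weight at least $\min\{k,H\}$. A run of length $r$ therefore has weight at least
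\[
\sum_{k=1}^r\frac kr\min\{r,H\}\ge\frac{r\min\{r,H\}}2\ge\frac{r^2}{2(1+r/H)}.
\]
By Cauchy--Schwarz, the sum of these bounds over the runs is at least $L^2/(2(a+1+L/H))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on everything that precedes the draw of $X_s$, drop the index, and put $v=\E\xi^2$. We have $|\xi|\le1$, and $\E Y\ge v$ by \eqref{eq:alarm}. Since $Y\in\{0,1\}$ and $|a|\le1/4$,
\begin{align*}
\E e^{a\xi-2a^2Y}&=\E e^{a\xi}-(1-e^{-2a^2})\E[e^{a\xi}Y]\le1+a^2v-(1-e^{-2a^2})e^{-1/4}v\le1,\\
\E e^{a^2\xi^2-3a^2Y}&=\E e^{a^2\xi^2}-(1-e^{-3a^2})\E[e^{a^2\xi^2}Y]\le1+2a^2v-(1-e^{-3a^2})v\le1.
\end{align*}
The last step in each line uses $1-e^{-z}\ge z-z^2/2$. The running products of these factors are nonnegative supermartingales that start at $1$. By Ville's inequality, each ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:track}}\label{app:track}
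Condition on the history at the start of the call. Because the stream is non-reactive, we may generate in advance all requests, together with the reward and the alarm that each source would produce on each request. The rows of this table are independent, and the table is independent of the source draws made by \track.

Say that a stage \emph{fails} if all its requests are served and \track\ has not stopped. The request indices of each stage are deterministic. Fix a stage that fits inside the stream. Let $h$ be its block length and put
\[
n=16\kappa H^2/h^2,\qquad y_0=nh/H.
\]
Then $y_0^2=16\kappa n$ and $y_0\ge16\kappa\ge\iota$. Let $S_0,\Lambda_0,\bar\Lambda_0$ be the analogues of $S',\Lambda',\bar\Lambda'$ for the requests of this stage. Let $B$ be the number of \emph{path alarms} in the stage, that is, the alarms in the table entries selected by the path.

\paragraph{Step 1: Counting alarms.}
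By \eqref{eq:alarm}, $\E B\le\Lambda_0+4nh/H^2\le\Lambda_0+4y_0$. A Bernoulli variable $Y$ satisfies $\E e^Y\le e^{2\E Y}$. Markov's inequality applied to $e^B$ shows that, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:B}
B\le2\Lambda_0+8y_0+\iota\le2\Lambda_0+9y_0.
\end{equation}
The same argument with conditional means applies to the alarms that \track\ itself sees in the stage. With probability at least $1-e^{-\iota}$, there are at most $2\bar\Lambda_0+9y_0$ of them.

\paragraph{Step 2: A failed stage makes many draws.}
A block without alarms has weight at least $h^2/2$, since $h\le H$. A failed stage has total weight below $\kappa H^2=nh^2/16$. Hence fewer than $n/8$ of its blocks are free of alarms. By Step 1, a failed stage therefore satisfies
\begin{equation}\label{eq:safe}
n\le C(\bar\Lambda_0+y_0).
\end{equation}
The final credit is nonnegative. It equals the number of draws, plus the number of blocks without alarms, minus the number of blocks with alarms. So more than $3n/4$ blocks of a failed stage start with a draw.

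\paragraph{Step 3: Most blocks are good starting points.}
Condition on the table. For Steps 3 and 4, assume that
\begin{equation}\label{eq:large}
n\ge16(B+S_0+M\iota).
\end{equation}
Let $m=\lfloor n/(16S_0)\rfloor$, so that $m\ge n/(32S_0)$. The \emph{window} of block $b$ consists of blocks $b,\dots,\min\{b+m-1,n\}$. Call $b$ \emph{promising} if all of the following hold:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item no segment of the path ends in the window, where the last segment ends in block $n$;
\item for every $r\in[b,n]$, at most half of the blocks $b,\dots,r$ contain a path alarm;
\item the window contains at most $B/S_0$ path alarms.
\end{enumerate}
Every block lies in at most $m$ windows. So at most $mS_0\le n/16$ blocks violate (i). The windows contain at most $mB$ path alarms in total, counted with multiplicity, so at most $mS_0\le n/16$ blocks violate (iii).

For (ii), take the first violating block and an interval $[b,r]$ that witnesses the violation. Repeat with the first violating block after $r$, and so on. These intervals are disjoint and cover all violating blocks. More than half of the blocks in each contain a path alarm, so their total length is at most $2B\le n/8$.

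Thus at most $n/4$ blocks are not promising. By Step 2, a failed stage makes more than $n/2$ draws at promising blocks.

\paragraph{Step 4: Draws that land on the path earn enough weight.}
Call a draw at a promising block a \emph{hit} if it selects the source of the path. The table determines which blocks are promising, so each such draw is a hit with conditional probability $1/M$. Pad the sequence of these draws with independent trials if it is shorter than $n/2$. By the Chernoff bound, its first $n/2$ members include at least $n/(4M)$ hits, except with probability $e^{-n/(16M)}\le e^{-\iota}$.

After a hit, (i) and (ii) keep the credit positive at the end of every block of the window. So \track\ follows the path for all $m$ blocks, and the windows of different hits are disjoint. By (iii) and Lemma~\ref{lem:w}(b), each of these windows has weight at least
\[
\frac{(mh)^2}{2(B/S_0+1+mh/H)}\ge\frac{n^2h^2}{2^{11}S_0(B+S_0+y_0)}.
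\]
A failed stage has at least $n/(4M)$ such windows and total weight below $nh^2/16$. This gives $n^2<2^9MS_0(B+S_0+y_0)$.

\paragraph{Putting it together.}
Whether or not \eqref{eq:large} holds, outside an event of probability $3e^{-\iota}$ a failed stage satisfies \eqref{eq:B}, \eqref{eq:safe} and
\[
n\le16(B+S_0+M\iota)+23\sqrt{MS_0(B+S_0+y_0)}.
\]
Substitute \eqref{eq:B} and use $y_0^2=16\kappa n$. The result is \eqref{eq:track} with $(y_0,S_0,\Lambda_0,\bar\Lambda_0)$ in place of $(y,S',\Lambda',\bar\Lambda')$. Take a union bound over the at most $T$ stages that fit inside the stream.

If request $N$ lies in the first stage, then $y\le16\kappa$, which implies \eqref{eq:track}. Otherwise the preceding stage failed. Stage lengths double, so its value $y_0$ satisfies $y_0\le y\le4y_0$. The right side of \eqref{eq:track} is nondecreasing in $y$, $S'$, $\Lambda'$ and $\bar\Lambda'$, so the bound for that stage implies the claim. \qed

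\section{Proofs of Theorems~\ref{thm:up} and~\ref{thm:gap}}\label{app:up}
We first solve the inequality in Theorem~\ref{thm:track}.

\begin{lemma}\label{lem:solve}
Let $a\ge1$, $m,y\ge0$ and $Z=\Lambda+S+y$. If $y^2\le a(Z+m+\sqrt{MSZ})$, then $y^2\le Ca(V_a+m)$.
\end{lemma}
\begin{proof}
Since $S\le\sqrt{MS(\Lambda+S)}$, we have $y^2\le2a(V_a+m)+ay+a\sqrt{MSy}$. One of the three terms is at least $y^2/3$. If it is the first, we are done. If it is the second, then $y^2\le9a^2\le9aV_a$. If it is the third, then $y^2\le Ca(aM^2S^2)^{1/3}\le CaV_a$.
\end{proof}

\begin{lemma}[Accuracy of the Estimates]\label{lem:acc}
Fix a call made by \roam\ at level $H$ and condition on the earlier history. With probability at least $1-3Ke^{-\iota}$, if the call stops, then every arm it removes from $\mathcal U$ satisfies $|\hat\mu_i-\mu_i|\le1/H$.
\end{lemma}
\begin{proof}
Let $k=|\mathcal U|$. When the call stops, its total weight $W$ lies in $[2^{10}k\iota H^2,\,2^{11}k\iota H^2]$. By Lemma~\ref{lem:w}(a), $\sum_iQ_i\le2W$. Hence fewer than $k/2$ arms have $Q_i>2^{13}\iota H^2$, and none of them is removed.

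The weight $w_s$ is determined before $i_s$ is drawn. For $u\in[0,1]$ we have $\E e^{-u\mathbf 1\{i_s=i\}}\le e^{-u/(2k)}$. Take $u=w_s/H$ and apply Ville's inequality. With probability at least $1-e^{-\iota}$,
\[
W_i\ge W/(2k)-H\iota\ge256\iota H^2.
\]
Next apply Lemma~\ref{lem:conc} with $a_s=\pm w_s\mathbf 1\{i_s=i\}/(128H)$. With probability at least $1-2e^{-\iota}$,
\[
\Big|\sum_{s:i_s=i}w_s\xi_s\Big|\le\frac{Q_i}{64H}+128H\iota.
\]
For a removed arm the right side is at most $256\iota H$. Divide by $W_i$ and take a union bound over the arms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Fix a path that witnesses membership in $\cE(S,\Lambda)$. The streams used by \roam\ are non-reactive, and there are at most $T$ calls. Outside an event of probability $6T^2e^{-\iota}\le1/T$, Lemma~\ref{lem:acc} holds for every call, and Theorem~\ref{thm:track} holds for every call whose predictions have error at most $2/H$. The exceptional event contributes at most $1$ to the regret. We work on its complement.

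We claim that at the start of level $H$ the set $A$ contains every optimal arm, and that each $i\in A$ has $|\hat\mu_i-\mu_i|\le2/H$ and $\Delta_i\le8/H$. This is trivial for $H=2$. At the end of level $H$ all active arms have error at most $1/H$. So no optimal arm is eliminated, and every survivor has gap at most $4/H$. This is the claim for level $2H$.

Hence Theorem~\ref{thm:track} applies to every call, and a call that serves $yH$ requests costs at most $8y$. Suppose that it has $k=|\mathcal U|$ arms, so that $\kappa=1024k\iota$. Apply Lemma~\ref{lem:solve} with $a=C\kappa$ and $m=M\iota$. Since $V_a\le C\iota V_K$, we get $y\le C\iota\sqrt{kV_K}$. The second bound in \eqref{eq:track} gives $y\le C(\kappa+\sqrt{\kappa\bar\Lambda})\le C\iota\sqrt{k(K+\bar\Lambda)}$.

Within a level, $k$ starts at $|A|\le K$ and at least halves after each call. So the level costs at most $C\iota\sqrt{K\min\{V_K,K+\bar\Lambda\}}$. Completing level $H$ takes at least $H$ rounds, so at most $\iota$ levels are started. Summing over them completes the proof.
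\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Use the same event, for the path in the statement. A call serves $N=yH$ consecutive rounds, so $\Lambda'\le\sigma^2N$ and $S'\le2+N/\ell$. Put $u=\sigma^2+1/\ell+1/H$. Then $Z\le2+Nu$, and
\[
\sqrt{MS'Z}\le\sqrt{4M+4MNu+MN^2u/\ell}\le3M+Nu+N\sqrt{Mu/\ell}.
\]
Define $\phi(H)=H(u+\sqrt{Mu/\ell})$, which is nondecreasing in $H$. By \eqref{eq:track}, $y^2\le C\kappa(M\iota+y\phi(H))$, and so $y\le C(\sqrt{\kappa M\iota}+\kappa\phi(H))$. Summing over its calls, level $H$ costs at most $C\iota(\sqrt{KM}+|A|\phi(H))$.

If $|A|=1$, the level costs nothing. Otherwise $|A|$ is at most twice the number of active suboptimal arms. Each such arm has $H\le8/\Delta_i$, and therefore $\phi(H)\le8(u_i+\sqrt{Mu_i/\ell})/\Delta_i$. Sum over the at most $\iota$ levels.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We follow the change-of-measure scheme of \citet{auer}. For part (b) we trade off the regret in two environments, as in \citet{lattimore}.

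\subsection{Reward Laws}
Let $\delta_b$ be the point mass at $b$. For $b\in[\frac14,\frac34]$ and $q\in[0,1]$, the law $\nu(b,q)=(1-q)\delta_b+q\Ber(b)$ has mean $b$. We change means by moving mass to an endpoint, as in \citet{honda}. Let $0<\eps\le1/8$. To \emph{tilt} a law $\nu$ from mean $b$ to mean $b+\eps$ or $b-\eps$, take $e=1$ or $e=0$ respectively, and form
\[
(1-\rho)\nu+\rho\delta_e,\qquad\rho=\eps/|e-b|\in[\eps,4\eps].
\]
A tilted point mass has variance at most $4\eps$. If $\nu'$ is the tilt of $\nu(b,q)$, then
\begin{equation}\label{eq:kl}
\KL(\nu(b,q)\,\|\,\nu')\le\frac{160\eps^2}{q+\eps}.
\end{equation}
To see this, let $p\ge q/4$ and $p'=p+\rho(1-p)$ be the masses of the two laws at $e$. The likelihood ratio is constant away from $e$, so the divergence equals that between $\Ber(p)$ and $\Ber(p')$. This is at most $(p'-p)^2/(p'(1-p'))\le2\rho^2/p'$. Finally, $p'\ge\max\{q/4,\eps\}\ge(q+\eps)/5$.

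\subsection{Parameters}
Take $\gamma=1$ for parts (a) and (c), and $\gamma=12g$ for part (b). Put
\[
\eta=2^{-23}/\gamma^2,\qquad\tau=\big\lfloor\eta\min\{V_K/5,T\}\big\rfloor.
\]
Suppose first that $\tau<64\gamma^2K$. Then $\Psi\le C\gamma^2K$. Let all sources be noiseless, give one uniformly random arm mean $1$, and give the others mean $0$. This shows $R\ge(K-1)/2\ge c\Psi/\gamma^2$, which proves all three parts in this case.

From now on $\tau\ge64\gamma^2K$. It suffices to prove
\begin{equation}\label{eq:goal}
R\ge c\sqrt{K\tau}/\gamma,
\end{equation}
since the right side is at least $c\Psi/\gamma^2$. Define
\[
\eps=\gamma\sqrt{K/\tau}\le\tfrac18,\qquad
q=\min\Big\{\frac14,\frac{\Lambda+S}{64\tau}\Big\},\qquad
\ell=\Big\lceil\frac{\tau}{\lceil S/2\rceil}\Big\rceil.
\]
The largest of the five terms of $V_K$ is at least $\tau/\eta$, so it is not $K$. Section~\ref{app:M} treats the case in which it is $M$. Until then, assume that it is one of the other three terms. We claim that
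\begin{equation}\label{eq:hits}
q=\frac14\qquad\text{or}\qquad\frac{160\eps^2}{q+\eps}\cdot\frac{\tau\ell}M\le\frac K{32}.
\end{equation}
Suppose that $q<1/4$. Then $\tau>(\Lambda+S)/16$, so $\ell\le18\tau/S$ and the largest term is not $\Lambda$. Thus $\tau\le\eta\sqrt{MS(\Lambda+S)}$ or $\tau\le\eta(KM^2S^2)^{1/3}$. In both cases $\tau^2\le\eta MS(\Lambda+S+\sqrt{K\tau})$. It follows that
\[
\frac{\ell}{M(q+\eps)}\le\frac{18\tau^2}{MS(q\tau+\eps\tau)}\le18\cdot64\,\eta.
\]
Multiplying by $160\eps^2\tau=160\gamma^2K$ proves \eqref{eq:hits}.

\subsection{Proof of Parts (a) and (b)}
\paragraph{The environments.}
After round $\tau$, all sources are noiseless. Divide $[\tau]$ into at most $\lceil S/2\rceil$ intervals of length at most $\ell$. Each interval has a \emph{home} source, drawn independently and uniformly. Let $b_1=\frac12+\frac\eps2$ and $b_i=\frac12$ for $i\ge2$.

Under $P_1$, arm $i$ has law $\nu(b_i,q)$ at the home source and law $\nu(b_i,\frac12)$ at every other source. For $i\ge2$, obtain $P_i$ from $P_1$ by tilting all laws of arm $i$ to mean $\frac12+\eps$. Arm $i$ is then optimal under $P_i$.

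\paragraph{Membership in $\cE(S,\Lambda)$.}
We realize each $P_i$ as a mixture of environments. Draw independent uniform variables $U_t\in[0,1]$. In round $t$, the home source uses its Bernoulli component if $U_t\le q$, and its point mass otherwise. The other sources use their point mass if $U_t\le\frac12$, and their Bernoulli component otherwise. Tilts are applied to the selected component.

Every realization of the homes and of $(U_t)$ satisfies Assumption~\ref{ass}. The learner queries one source per round, so given the homes its observations have the laws stated above.

Let $D$ be the number of rounds $t\le\tau$ with $U_t\le q$, and let $G$ be the event $D\le(\Lambda+S)/8$. By Markov's inequality, $G$ has probability at least $7/8$. On $G$ we build a path as follows.
\begin{itemize}[itemsep=0pt]
\item If $\Lambda\ge S$, follow the home sources. The $D$ exceptional rounds contribute variance at most $D/4\le\Lambda/2$.
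\item If $\Lambda<S$, follow the home sources, but use another source in each exceptional round. That source uses its point mass in that round. Since $2D$ is an integer below $S/2$, the path has at most $\lceil S/2\rceil+2D\le S$ segments.
\end{itemize}
The rounds in which the path uses a point mass contribute no variance under $P_1$, and at most $4\eps\tau$ under $P_i$. So on $G$ the realizations of $P_1$ lie in $\cE(S,\Lambda)$. In part (a) the realizations of every $P_i$ do too, because $8\eps\tau=8\sqrt{K\tau}\le\Psi\le\Lambda$.

\paragraph{Information.}
Under $P_1$, the learner queries the home source of a given interval with probability at most $\ell/M$. Indeed, until it does so, its run can be coupled with one in which every source has the non-home law during that interval. The latter run is independent of this home and queries at most $\ell$ sources in the interval. So the expected number of home queries is at most $\tau\ell/M$.

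Put $n_0=2^{-15}K/\eps^2\le\tau/2$. Let $E$ be the event that arms other than $1$ are pulled at most $n_0$ times in rounds $1,\dots,\tau$. Stop the interaction at round $\tau$, or when the learner chooses a pull that violates $E$, before its reward is seen. The stopped history determines $E$.

Let $\KL_i$ be the divergence between the laws of the homes and the stopped history under $P_1$ and under $P_i$. Only pulls of arm $i$ contribute to it. The chain rule, \eqref{eq:kl} and \eqref{eq:hits} give
\begin{equation}\label{eq:sumkl}
\sum_{i\ge2}\KL_i\le320\eps^2n_0+\frac{160\eps^2}{q+\eps}\min\Big\{n_0,\frac{\tau\ell}M\Big\}\le\frac K{16}.
\end{equation}
So some $i\ge2$ has $\KL_i\le1/8$. By Pinsker's inequality, $|P_1(E)-P_i(E)|\le1/4$.

\paragraph{Regret.}
Suppose that $P_1(E^c)\ge1/4$. Then $P_1(E^c\cap G)\ge1/8$, and on this event the gaps of the pulled arms sum to at least $n_0\eps/2$. Hence $R\ge n_0\eps/16=2^{-19}\sqrt{K\tau}/\gamma$, which is \eqref{eq:goal}.

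Otherwise $P_i(E\cap G)\ge3/8$. On $E$, arm $1$ is pulled at least $\tau/2$ times, and its gap under $P_i$ is $\eps/2$. So some realization of $P_i$ in $G$ has regret at least
\[
\tfrac3{32}\eps\tau\ge\gamma\sqrt{K\tau}/11.
\]
In part (a), this realization lies in $\cE(S,\Lambda)$, which proves \eqref{eq:goal}. In part (b), it has $K+\bar\Lambda\le K+\tau/4\le\tau$, so safety bounds its regret by $g\sqrt{K\tau}$. Since $\gamma=12g$, this second case cannot occur.

\subsection{Proof of Part (c)}
Here both competing environments must have a good path even when $\Lambda=0$. We therefore use two home sources, one of which is a decoy. Let $\eps'=2^{-8}\eps$ and $b^\pm=\frac12\pm\frac{\eps'}2$. Arm $1$ always returns $\frac12$. Each interval has two distinct uniformly random homes $J^+$ and $J^-$.

Under a reference measure $P^0$, arm $2$ has law $\nu(b^\pm,q)$ at $J^\pm$. At every other source it has law $\frac12\nu(b^+,\frac12)+\frac12\nu(b^-,\frac12)$. Obtain $P^+$ by tilting every occurrence of $\nu(b^-,\cdot)$ to mean $b^+$, and obtain $P^-$ symmetrically. Under $P^\pm$ arm $2$ has mean $b^\pm$ at all sources, and all sources are noiseless after round $\tau$.

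Under $P^+$, source $J^+$ is noiseless with probability $1-q$ in each round. A non-home source exists because $M\ge3$. Its law contains the noiseless component $\delta_{b^+}$ with weight $\frac14\ge q$, and the rest of its law also has mean $b^+$. We can therefore couple the components so that this source is noiseless whenever $J^+$ is not. The path construction above then shows that a realization of $P^+$ lies in $\cE(S,\Lambda)$ with probability at least $7/8$. The same holds for $P^-$.

Under $P^0$ the expected number of home queries is at most $2\tau\ell/M$. Consider the laws of the homes and the first $\tau$ rounds. By \eqref{eq:kl} and convexity of the divergence,
\[
\KL(P^0\|P^\pm)\le320\eps'^2\tau+\frac{160\eps'^2}{q+\eps'}\min\Big\{\tau,\frac{2\tau\ell}M\Big\}\le\frac1{32}.
\]
The last step uses \eqref{eq:hits}, the identity $\eps'^2\tau=2^{-15}$, and $\eps'^2/(q+\eps')\le2^{-8}\eps^2/(q+\eps)$. By Pinsker's inequality, $P^+$ and $P^-$ are within $1/4$ in total variation.

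So under one of them, the suboptimal arm is pulled at least $\tau/2$ times with probability at least $3/8$. With probability at least $1/4$ this happens in a realization that lies in $\cE(S,\Lambda)$. Hence $R\ge\eps'\tau/16$, which is \eqref{eq:goal}.

\subsection{The Case in Which $M$ Is the Largest Term}\label{app:M}
Now $\tau\le\eta M$. Use the means and non-home laws of $P_1,\dots,P_K$, with a single uniformly random home that returns the true mean exactly. Every realization lies in $\cE(1,0)$.

Stop the interaction also just before the first home query. Then \eqref{eq:sumkl} holds without its second term. Under $P_1$ the home is queried in the first $\tau$ rounds with probability at most $\eta$. Apply Pinsker's inequality to the event that $E$ holds and the home is not queried. Either $P_1(E^c)\ge1/4$, or some $i\ge2$ has $P_i(E)\ge\frac34-\eta-\frac14\ge\frac38$. In both cases the regret calculation for parts (a) and (b) gives \eqref{eq:goal}, with no condition on $\Lambda$ or on the algorithm. This completes the proof of all three parts. \qed

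\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}
\paragraph{Number of calls.}
The call that ends an epoch has total weight at least $\beta^2H^2$, and its actions satisfy $\|x_t\|_{\Sigma^{-1}}>1/(\beta H)$. So $\sum_tw_t\|x_t\|^2_{\Sigma^{-1}}\ge1$ over the epoch. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, the update at least doubles $\det\Sigma$.

All weights are below $2T$, so the eigenvalues of $\Sigma$ stay in $[\beta^2/4,\ \beta^2/4+2T^2]$. Hence there are at most $1+d\log_2(1+T^2)\le d\iota$ epochs. Each has at most $\iota$ calls, so there are at most $d\iota^2$ calls in total.

\paragraph{Confidence sets.}
Let $\Sigma_t$ be the matrix in use in round $t$. Put
\[
\xi_t=X_t-\langle\theta,x_t\rangle,\qquad
\zeta_t=\sum_{s\le t}w_s\xi_sx_s,\qquad
a_t=w_t\|x_t\|_{\Sigma_t^{-1}}\le2/\beta\le1/4.
\]
By Lemma~\ref{lem:w}(a), one call contributes at most $\frac4{\beta^2H^2}\cdot4\beta^2H^2=16$ to $\sum_ta_t^2Y_t$. So this sum is always at most $\Gamma=16d\iota^2$.

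Let $f_t=(\Gamma+\|\zeta_{t-1}\|^2_{\Sigma_t^{-1}})^{1/2}$. Using $\Sigma_{t+1}\succeq\Sigma_t$ and $\sqrt{f^2+z}\le f+z/(2f)$, we obtain
\[
f_{t+1}\le f_t+g_t\xi_t+\frac{a_t^2\xi_t^2}{2\sqrt\Gamma},
\qquad
g_t=\frac{w_t\,x_t^\top\Sigma_t^{-1}\zeta_{t-1}}{f_t}.
\]
Here $g_t$ is determined before $X_t$ is drawn, and $|g_t|\le a_t$. Apply the first part of Lemma~\ref{lem:conc} to $g_t\sqrt{\iota/\Gamma}$ and the second part to $a_t$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy $\sum g_t\xi_t\le3\sqrt{\Gamma\iota}$ and $\sum a_t^2\xi_t^2\le4\Gamma$. Then $f_t\le6\sqrt{\Gamma\iota}=\beta/2$ for all $t$.

If an epoch starts in round $t$, then $\hat\theta-\theta=\Sigma^{-1}(\zeta_{t-1}-\frac{\beta^2}4\theta)$. Therefore $\|\hat\theta-\theta\|_\Sigma\le\beta$ in every epoch. It follows that each prediction has error at most $\omega_t$, and by optimism round $t$ costs at most $2\omega_t$.

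\paragraph{Regret.}
The rounds with $\omega_t\le1/T$ cost at most $2$ in total. A call that serves $y_kH$ requests costs at most $4y_k$, where $k$ indexes the calls.

During an epoch, $\hat\theta$ and $\Sigma$ are frozen, and the action sets are fixed in advance. So the requests that each call would receive if the epoch never ended are determined when the epoch starts. This stream is non-reactive, and its prediction errors are at most $2/H$. Theorem~\ref{thm:track} holds for all $N$ simultaneously, so it covers calls that are interrupted by the end of the epoch. A union bound over epochs and calls leaves a failure probability of $O(1/T)$.

Let $y=\sum_ky_k$. The calls serve disjoint sets of rounds, so their path variances sum to at most $\Lambda$. The number of segments in a call is at most one more than the number of switches in its epoch. So the segment counts sum to at most $S_+=\iota S+d\iota^2$. Put $Z_+=\Lambda+S_++y$. By \eqref{eq:track} and two applications of Cauchy--Schwarz,
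\[
y^2\le d\iota^2\sum_ky_k^2\le Cd^2\iota^5\big(Z_++d\iota^3M+\sqrt{MS_+Z_+}\big).
\]
With $Z=\Lambda+S+y$, we have $S_+\le\iota^2(S+d)$, $Z_+\le\iota^2(Z+d)$ and
\[
\sqrt{M(S+d)(Z+d)}\le\sqrt{MSZ}+2dM+2Z.
\]
Thus $y^2\le\tilde O(d^2)\,(Z+dM+\sqrt{MSZ})$, and Lemma~\ref{lem:solve} gives $y=\tilde O(d\sqrt{V_{d^2}+dM})$.

Finally, the second bound in \eqref{eq:track} gives $y^2\le\tilde O(d^2)\,(\bar\Lambda+y)$ in the same way. Since $\bar\Lambda\le T$ and $y\le T$, we also have $y=\tilde O(d\sqrt T)$. \qed

\end{document}
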